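\documentclass[]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Global Convergence of Popularity Dynamics:\\ Submodular Contagions Coupled by\\ a Proportional Recommender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Popularity in social media feeds on itself twice: contents spread among users, and platforms recommend what is already popular. We prove that this double feedback produces neither cycles nor lock-in if social influence is monotone and submodular (has diminishing returns), exposure is allocated by proportional fairness from one global popularity list, and every user pays every influencer a spontaneous attention of at least $\eps>0$. Any number of influencers, each with its own nonlinear rule and directed network, then converge to a unique equilibrium, at an exponential rate that depends only on $\eps$. With random user reactions, popularity concentrates around a deterministic limit, provided that no single user can sway a sizable fraction of the population. Without spontaneous attention, the deterministic dynamics with proportional exposure still converge if every user responds to recommendations. If all influencers are initially present, the limit can then depend on the initial condition only when two of them are exactly tied. Submodularity cannot be replaced by concavity: we construct three influencers with concave rules and a stable popularity cycle.
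\end{abstract}

\section{Introduction}
Is success on a platform decided by the contents, or by the accidents of early history? Experiments show that displaying popularity makes outcomes less predictable~\cite{SDW}, and positive feedback is the classical explanation of lock-in~\cite{Arthur}. Social media contain two such feedback loops, contagion among users and recommendation by the platform. One would like to know when their combination remains predictable.

Cocca, Frasca and Ravazzi~\cite{CFR} approached this question by coupling Friedkin-Johnsen dynamics~\cite{FJ} through a normalized popularity index. They proved convergence, to a limit that is set by quality if users are sensitive to it and by the initial condition otherwise. A stochastic version is ergodic in the first case and ends in monopoly in the second~\cite{RFC}. In both works, all influencers share one network and one affine rule, up to a quality term. The convergence proof in~\cite{CFR} rests on this symmetry, which makes total attention obey a closed linear recursion. The networked market of~\cite{Bressan} is also built on linear averaging. Convergence results for trial-offer markets~\cite{Maldonado,Zhu} and for proportional response~\cite{CCT} allow nonlinear responses, but these are functions of the current shares. A cascade instead returns attention with delays, which differ among influencers. For networked epidemics that compete directly for hosts, the convergence theory for two competitors uses a monotonicity property~\cite{Ye} that is lost with three~\cite{Gracy}.

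The purpose of this paper is to answer the question for monotone submodular contagions, the standard class in the theory of influence spread~\cite{KKT,MR}. We assume that exposure is computed from one global popularity list, in a proportional or proportionally fair way. Each influencer may have its own network and rule, and the couplings need not be weak. If content quality guarantees some spontaneous attention, we prove global convergence to a unique equilibrium, with a bound that is independent of the networks and of the numbers of users and influencers. We extend the bound to the exact stochastic contagion, with an error governed by the largest influence of a single user. Without quality, under proportional exposure that reaches all users, we show that the dependence on initial conditions found in~\cite{CFR} requires an exact tie. Finally, we show that global convergence fails for concave rules, although their equilibrium is still unique.

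The main step is to write the response of a submodular cascade as an average over past exposures, with weights that do not depend on the trajectory (Lemmas~\ref{lem:weights} and~\ref{lem:entropy}). The weights adapt Edmonds' greedy vectors~\cite{Edmonds} to the time axis. We combine them with Volterra's function $u-1-\log u$, a classical tool in population dynamics~\cite{Goh,GLS}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:results} states the results, beginning with the degenerate cases. Section~\ref{sec:discussion} interprets them and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{The model}\label{sec:model}
A set $\mathcal V$ of $n$ users follows a set $\mathcal I$ of $m$ influencers. The attention of user $v$ to influencer $i$ at time $t=0,1,\dots$ is $x_v^{(i)}(t)\in[0,1]$. Mean attention, total attention and popularity are
\begin{equation}\label{eq:pop}
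y_i(t)=\frac1n\1^\top x^{(i)}(t),\qquad N(t)=\sum_{i\in\mathcal I}y_i(t),\qquad \pi_i(t)=\frac{y_i(t)}{N(t)}.
\end{equation}
The platform gives influencer $i$ an exposure $r_i(t)\in[0,1]$, and
\begin{equation}\label{eq:dyn}
x^{(i)}(t+1)=f^{(i)}\big(x^{(i)}(t),r_i(t)\big),\qquad f^{(i)}:[0,1]^{n+1}\to[0,1]^n .
\end{equation}
We always take $x^{(i)}(0)\neq0$ for all $i$. Inequalities between vectors are entrywise.

\textit{Modeling network effects:} An additional stimulus should matter less to a user who already receives many.

\begin{definition}
A continuous function $g:[0,1]^d\to[0,1]$ has \emph{diminishing returns} (is DR) if it is nondecreasing and
\begin{equation}\label{eq:DR}
g(b+h)-g(b)\le g(a+h)-g(a)
\end{equation}
whenever $0\le a\le b$, $h\ge0$ and $b+h\le\1$.
\end{definition}

Such functions are also called monotone DR-submodular~\cite{Bian}; this is what we mean by submodular throughout. For smooth $g$, condition~\eqref{eq:DR} says that all second partial derivatives are nonpositive. A first example is the Friedkin-Johnsen rule
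\begin{equation}\label{eq:FJ}
f^{(i)}(x,p)=A^{(i)}P^{(i)}x+\beta^{(i)}p+\Gamma^{(i)}q^{(i)}.
\end{equation}
Here $P^{(i)}$ is row stochastic, $A^{(i)}=\mathrm{diag}(\alpha^{(i)})$, $\Gamma^{(i)}=\mathrm{diag}(\gamma^{(i)})$, the nonnegative vectors $\alpha^{(i)},\beta^{(i)},\gamma^{(i)}$ sum to $\1$, and $q^{(i)}\in[0,1]^n$. The model of~\cite{CFR} has $q^{(i)}=q_i\1$ and no other dependence on $i$. A second example is the epidemic rule
\[
f_v^{(i)}(x,p)=1-(1-q_v^{(i)})(1-\beta_v^{(i)}p)\prod_{v'\in\mathcal V}\big(1-W^{(i)}_{vv'}x_{v'}\big),
\]
with arbitrary parameters in $[0,1]$, below or above the epidemic threshold. A third is any continuous, concave, nondecreasing function, with values in $[0,1]$, of a nonnegative weighted sum of the stimuli.

\textit{Modeling recommendations:} The feasible exposures form a compact convex set $\Rc\subseteq[0,1]^m$ that contains a positive vector. The platform selects the proportionally fair allocation~\cite{Kelly}
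\begin{equation}\label{eq:rec}
r(t)=\operatorname*{argmax}_{r\in\Rc}\ \sum_{i\in\mathcal I}\pi_i(t)\log r_i .
\end{equation}
If $\Rc$ is the probability simplex, then $r(t)=\pi(t)$ as in~\cite{CFR}. We call this case \emph{proportional exposure}. Other sets describe caps, quotas, or randomized rankings with position bias.

\textit{Modeling content quality:} Quality enters through $f_v^{(i)}(0,0)$, the spontaneous attention that $v$ pays to $i$ without any stimulus. It may be personal, and it may vanish.

\begin{assumption}\label{ass}
For all $i$ and $v$, the function $f_v^{(i)}$ is DR and $f_v^{(i)}(0,1)>0$.
\end{assumption}

The second condition asks each user to respond to quality or to recommendations. It gives $f_v^{(i)}(0,p)\ge pf_v^{(i)}(0,1)>0$ for $p>0$. Hence $y(t)$ and $r(t)$ are well defined and positive for all $t$, and $x^{(i)}(t)$ is positive for $t\ge1$.

\section{Qualitative analysis}\label{sec:results}
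We first switch off the popularity feedback, and then treat the case in which quality may be absent. The main result, with all effects, is in Section~\ref{sec:all}. The last two subsections concern random reactions and the failure of diminishing returns.

\subsection{Asymptotic behavior under constant exposure}
\begin{proposition}\label{prop:open}
Under Assumption~\ref{ass}, for each $p\in(0,1]$ the iteration $x\mapsto f^{(i)}(x,p)$ has a globally attracting fixed point $\xi^{(i)}(p)$. The response curve $F_i(p)=\frac1n\1^\top\xi^{(i)}(p)$ is positive, nondecreasing and concave. The yield $\Lambda_i(p)=F_i(p)/p$ is continuous and nonincreasing, and it is strictly decreasing wherever it is below
\[
H_i:=\lim_{p\downarrow0}\Lambda_i(p)\in(0,\infty].
\]
If $f^{(i)}(0,0)\ne0$, then $H_i=\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:tools}. The yield is the attention earned per unit of exposure. We set $\Lambda_i(0)=H_i$ and $\xi^{(i)}(0)=0$; the latter convention is used only when $H_i<\infty$.

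\subsection{Asymptotic behavior without quality effects}
Here we assume nothing about $f^{(i)}(0,0)$. Call a probability vector $\pi^\star$ \emph{balanced} if, for some $N^\star\in(0,\infty)$,
\begin{equation}\label{eq:bal}
\Lambda_i(\pi_i^\star)\le N^\star\ \text{ for all } i,\quad\text{with equality whenever }\pi_i^\star>0 .
\end{equation}
The following result is proved in Appendix~\ref{app:noq}.

\begin{theorem}[Convergence -- No quality required]\label{th:noq}
Let Assumption~\ref{ass} hold and let exposure be proportional. Balanced vectors exist and all have the same $N^\star$. For every trajectory with $x^{(i)}(0)\ne0$ for all $i$, there is a balanced $\pi^\star$ such that
\[
\pi(t)\to\pi^\star,\qquad N(t)\to N^\star,\qquad x^{(i)}(t)\to\xi^{(i)}(\pi_i^\star).
\]
The balanced vector is unique, unless two distinct influencers satisfy $F_i(p)=F_j(p)=N^\star p$ for all sufficiently small $p$.
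\end{theorem}

Consider the model of~\cite{CFR} with $\gamma=0$ and $\beta>0$. Averaging gives $F_i(p)=p$ for every $i$, so all influencers are tied. Now multiply the rule of influencer $i$ by a retention factor $\theta_i\in(0,1]$. Its yield becomes the constant $\frac1n\1^\top\sum_{k\ge0}\theta_i^{k+1}(AP)^k\beta$, which increases strictly with $\theta_i$. If one factor exceeds the others, by however little, the popularity of that influencer tends to $1$ from every admissible initial condition.

\subsection{Asymptotic behavior with all effects}\label{sec:all}
Suppose now that, for some $\eps\in(0,1)$,
\begin{equation}\label{eq:eps}
f_v^{(i)}(0,0)\ge\eps\qquad\text{for all } i \text{ and } v .
\end{equation}
Then $\Lambda_i$ is strictly decreasing and $\Lambda_i(p)\ge\eps/p$. Therefore
\[
\Psi(r)=-\sum_{i\in\mathcal I}\int_{r_i}^1\Lambda_i(p)\,dp
\]
is strictly concave and tends to $-\infty$ when an entry of $r$ tends to $0$. It has a unique maximizer $r^\star$ on $\Rc$, which is positive. Define
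\begin{equation}\label{eq:star}
y_i^\star=F_i(r_i^\star),\qquad N^\star=\sum_iy_i^\star,\qquad\pi^\star=y^\star/N^\star .
\end{equation}
Write $\phi(u)=u-1-\log u\ge0$ and $\KL(\pi^\star\|\pi)=\sum_i\pi_i^\star\log(\pi_i^\star/\pi_i)$. By Pinsker's inequality, $\|\pi-\pi^\star\|_1^2\le2\,\KL(\pi^\star\|\pi)$.

\begin{theorem}[Convergence -- Generic case]\label{th:main}
Let Assumption~\ref{ass} and~\eqref{eq:eps} hold, and let $\Rc$ be any feasible set as in Section~\ref{sec:model}. Every trajectory of \eqref{eq:dyn} and \eqref{eq:rec} satisfies $r(t)\to r^\star$ and $x^{(i)}(t)\to\xi^{(i)}(r_i^\star)$. Moreover, for all $t\ge1$,
\begin{equation}\label{eq:rate}
\KL\big(\pi^\star\|\pi(t)\big)+\phi\Big(\frac{N(t)}{N^\star}\Big)\le\frac{t\,(1-\eps)^{t-1}}{\eps}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:reach}
Users need not be reached directly. Suppose only that the rules are DR and that, for each $i$, $f^{(i)}(0,0)\ne0$ and some iterate of $f^{(i)}(\cdot,1)$ maps $0$ to a positive vector. Then the convergence in Theorem~\ref{th:main} persists, and the left side of~\eqref{eq:rate} decays exponentially at a rate that depends on the system. For positive qualities, this covers the convergence in \cite[Theorem~3]{CFR} without its conditions on aperiodicity, total quality and total initial attention.
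\end{remark}

Although the recommender ignores the networks, it earns at least half of what any exposure schedule can earn. This is a dynamic counterpart of Vetta's bound for static games~\cite{Vetta}.

\begin{corollary}\label{cor:half}
Under the assumptions of Theorem~\ref{th:main}, replace~\eqref{eq:rec} by any sequence $r'(t)\in\Rc$. The resulting total attention satisfies $\limsup_{T\to\infty}\frac1T\sum_{t=1}^TN'(t)\le2N^\star$. The constant $2$ cannot be lowered uniformly in $\eps$.
\end{corollary}

These three statements are proved in Appendix~\ref{app:main}. As an example, take the rules~\eqref{eq:FJ}, subject to~\eqref{eq:eps}, with proportional exposure. Then $F_i(p)=c_i+\kappa_ip$, where
\[
c_i=\tfrac1n\1^\top(I-A^{(i)}P^{(i)})^{-1}\Gamma^{(i)}q^{(i)},\qquad
\kappa_i=\tfrac1n\1^\top(I-A^{(i)}P^{(i)})^{-1}\beta^{(i)}
\]
measure quality and virality as amplified by the network. The limit is
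\begin{equation}\label{eq:BE}
\pi_i^\star=\frac{c_i}{N^\star-\kappa_i},
\end{equation}
where $N^\star>\max_i\kappa_i$ makes these numbers sum to one. This has the form of Kingman's mutation-selection balance~\cite{Kingman}.

\subsection{Asymptotic behavior with random reactions}
As in~\cite{RFC}, let attention be the probability of a reaction, such as a view. Given the past, the reactions $\hat x_v^{(i)}(t)$ are independent Bernoulli variables with means $x_v^{(i)}(t)$. Other users and the platform observe only reactions:
\begin{equation}\label{eq:stoch}
x^{(i)}(t+1)=f^{(i)}\big(\hat x^{(i)}(t),r_i(t)\big),\qquad y_i(t)=\tfrac1n\max\{1,\1^\top\hat x^{(i)}(t)\}.
\end{equation}
The quantities $N,\pi,r$ are obtained from $y$ as before. Apart from the convention of counting at least one reaction per influencer, the model of~\cite{RFC} is a special case.

In this setting, $F_i(p)$ denotes the limit of the expected mean attention under constant exposure $p$. It exists and has the properties listed in Proposition~\ref{prop:open} (see Appendix~\ref{app:tools}), so~\eqref{eq:star} again defines $\pi^\star$. No mean-field approximation is involved.

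To measure the weight of one user, set the exposure to zero and let $\mathbf e_v$ be the $v$-th unit vector. Define
\[
\delta=\max_{i,v}\ \sup_{k\ge0}\ \frac1n\Big(\Exp\big[\1^\top x^{(i)}(k)\mid x^{(i)}(0)=\mathbf e_v\big]-\Exp\big[\1^\top x^{(i)}(k)\mid x^{(i)}(0)=0\big]\Big).
\]
Thus $\delta\in[1/n,1]$ is the largest expected fraction of the population that one seed can add to an audience.

\begin{theorem}[Concentration -- Random reactions]\label{th:stoch}
Let Assumption~\ref{ass} and~\eqref{eq:eps} hold. There is a constant $C$, depending only on $\eps$, such that the process~\eqref{eq:stoch} satisfies, for every initial condition and all $t\ge1$,
\[
\Exp\,\KL\big(\pi^\star\|\pi(t)\big)\le C\Big(\delta\log\frac2\delta+(1-\eps)^{t/2}\Big).
\]
If $\Delta\ge1$ and $\1^\top\big(f^{(i)}(\mathbf e_v,0)-f^{(i)}(0,0)\big)\le\Delta$ for all $i,v$, then $\delta\le n^{-\eps/(\eps+\log\Delta)}$.
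\end{theorem}

The proof is in Appendix~\ref{app:stoch}. The last condition holds if, in each influencer's network, every user affects at most $\Delta$ users, itself included. Hence, for fixed $\eps$ and $\Delta=n^{o(1)}$, the expected error vanishes as $n$ and $t$ tend to infinity in any manner, even for supercritical contagions. The requirement $\delta\to0$ parallels the condition for wise crowds in~\cite{GJ}.

\subsection{Asymptotic behavior without diminishing returns}
Uniqueness of the equilibrium uses only monotonicity and concavity along nonnegative directions. One might expect concave rules to give convergence as well. They do not.

\begin{theorem}[Cycles -- Concave rules]\label{th:cycle}
There is a system~\eqref{eq:dyn} with three influencers and proportional exposure, whose rules are continuous, nondecreasing, concave and satisfy~\eqref{eq:eps}, with the following properties. It has exactly one equilibrium. It also has an asymptotically stable periodic orbit, along which each influencer is at some time strictly the most popular.
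\end{theorem}

The construction, in Appendix~\ref{app:cycle}, uses minima of affine functions. Under such rules, stimuli received at different times are complements, which~\eqref{eq:DR} excludes.

\section{Discussion}\label{sec:discussion}
Our results refine the dichotomy of~\cite{CFR}. The predictable regime extends to all monotone submodular contagions with spontaneous attention. The deterministic regime in which early success persists is fragile: by Theorem~\ref{th:noq}, it requires two response curves to coincide and to be linear near the origin.

Formula~\eqref{eq:BE} clarifies the role of the network. In the model of~\cite{CFR}, all $\kappa_i$ are equal and $c_i$ is proportional to $q_i$. The network then cancels, leaving $\pi_i^\star=q_i/\sum_jq_j$. When viralities differ, every influencer with $\kappa_i<\max_j\kappa_j$ has popularity at most $c_i/(\max_j\kappa_j-\kappa_i)$. If the quality terms are small relative to these gaps, the most viral influencers take almost everything. The outcome is then predictable, but it need not reflect quality.

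The results also narrow down the possible causes of lock-in. One is increasing returns, as in~\cite{Arthur}. Another is the use of several popularity lists, even with DR rules. To see this, take two users and two influencers, and give each user its own list. For $\{i,j\}=\{1,2\}$, let
\[
x_i^{(i)}(t+1)=\eps+\frac18\,\frac{x_i^{(i)}(t)}{x_i^{(1)}(t)+x_i^{(2)}(t)},\qquad
x_j^{(i)}(t+1)=\min\{1,\eps+4x_i^{(i)}(t)\}.
\]
For $\eps=0$, the state $x^{(1)}=(1/8,1/2)$, $x^{(2)}=0$ is an equilibrium whose Jacobian has eigenvalues $1/4,0,0,0$. This state and its mirror image persist as two stable equilibria for small $\eps>0$.

\section{Conclusion}\label{sec:conclusion}
We have shown that monotone submodular contagions with spontaneous attention, coupled by one proportionally fair recommender, converge to a unique equilibrium. The equilibrium maximizes a concave function of the exposures. It can be computed from response curves that are measured one influencer at a time, which offers a way to test the model.

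Several limitations remain. The rules are time invariant, and influencers compete only through the platform, with no attention budget for individual users. Theorem~\ref{th:noq} covers only deterministic dynamics with proportional exposure. Our constant in Theorem~\ref{th:stoch} diverges as $\eps\to0$, consistently with the metastability found in~\cite{RFC}. Locating that transition in terms of $\eps$ and $\delta$ is an open question.

\appendix
\section{Preliminary lemmas and proof of Proposition~\ref{prop:open}}\label{app:tools}
The first lemma collects standard facts; see~\cite{Bian,MR}.

\begin{lemma}\label{lem:DR}
Let $g$ be DR.
\begin{enumerate}
\item[(i)] $g$ is concave along nonnegative directions. In particular, $g(\theta a)\ge\theta g(a)+(1-\theta)g(0)$ for $\theta\in[0,1]$.
\item[(ii)] If all components of $f$ are DR, so is $g\circ f$.
\item[(iii)] Replace some arguments of $g$ by independent Bernoulli variables with those means, and take the expectation. The resulting function is DR.
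\end{enumerate}
\end{lemma}
\begin{proof}
(i) Taking $b=a+h$ in~\eqref{eq:DR} gives midpoint concavity, and $g$ is continuous.

(ii) Put $h_a=f(a+h)-f(a)$ and $h_b=f(b+h)-f(b)$, so that $h_a\ge h_b\ge0$. Then
\[
g(f(b)+h_b)-g(f(b))\le g(f(a)+h_b)-g(f(a))\le g(f(a)+h_a)-g(f(a)).
\]

(iii) It suffices to treat one argument, that is, the nondecreasing function $(1-s)g(0,z)+sg(1,z)$. Inequality~\eqref{eq:DR} is symmetric in $h$ and $b-a$. By telescoping, it need only be checked when both lie along coordinate axes. If both move $s$, it is an equality. If both move $z$, it is inherited from $g$. In the mixed case, it holds because $g(1,z)-g(0,z)$ is nonincreasing.
\end{proof}

Fix an influencer and omit its index. To treat both settings together, let $\hat x=x$ in the deterministic setting. In the random setting, let $\hat x$ have independent Bernoulli entries with means $x_v$. Define $G_0(x)=\frac1n\1^\top x$ and
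\[
G_k(x;p_1,\dots,p_k)=\Exp\,G_{k-1}\big(f(\hat x,p_k);p_1,\dots,p_{k-1}\big).
\]
This is the expected mean attention after $k$ steps from $x$, when the exposure is $p_j$ at $j$ steps before the end. By Lemma~\ref{lem:DR}, $G_k$ is DR jointly in its $n+k$ arguments. We write $p^{[k]}$ for $k$ copies of $p$.

\begin{lemma}\label{lem:forget}
If $\bp=(p_1,\dots,p_k)$ and $f(0,p_j)\ge\theta\1$ for all $j$, with $\theta\in[0,1]$, then $G_k(\1;\bp)-G_k(0;\bp)\le(1-\theta)^k$.
\end{lemma}
\begin{proof}
Let $g=G_{k-1}(\cdot\,;p_1,\dots,p_{k-1})$. Then $G_k(\1;\bp)\le g(\1)$ and $G_k(0;\bp)\ge g(\theta\1)\ge\theta g(\1)+(1-\theta)g(0)$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
For $p>0$, the sequence $G_k(0;p^{[k]})$ is nondecreasing and $G_k(\1;p^{[k]})$ is nonincreasing. By Lemma~\ref{lem:forget}, they approach a common limit $F(p)>0$ geometrically. In the deterministic setting, the iterates from $0$ and from $\1$ are monotone and enclose all other iterates. Their limits are ordered and have the same mean, so they coincide. This defines $\xi(p)$.

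In both settings, $F$ is a limit of the nonnegative, nondecreasing, concave functions $p\mapsto G_k(0;p^{[k]})$. Hence $F$ is nondecreasing, concave and continuous on $(0,1]$, and $\Lambda$ is nonincreasing. If $\Lambda(a)=\Lambda(b)$ with $0<a<b$, concavity gives $F(p)\le\Lambda(a)p$ for $p<a$, so $\Lambda(a)=H$. Finally, $F(p)\ge\frac1n\1^\top f(0,0)$ gives the last claim.
\end{proof}

In the deterministic setting, let $x(t+1)=f(x(t),p(t))$ and $t_j\to\infty$. Then
\begin{equation}\label{eq:track}
p(t_j-k)\to p>0\ \text{ for every fixed }k\ge1\quad\Longrightarrow\quad x(t_j)\to\xi(p).
\end{equation}
Indeed, enclose $x(t_j)$ between the states reached from $0$ and from $\1$ at time $t_j-k$. Let $j\to\infty$, and then $k\to\infty$.

Now fix a reference exposure $p\in(0,1]$, write $F=F(p)$, and define
\[
B_k=G_k(0;p^{[k]}),\quad B_k'=G_k(0;p^{[k-1]},0),\quad
\omega_k=\frac{B_k-B_k'}{F},\quad R_k=1-\frac{B_k}{F}.
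\]
The numbers $\omega_k$ and $R_k$ are nonnegative, $R_0=1$, and $R_k$ decays geometrically.

\begin{lemma}\label{lem:weights}
Let $f(0,0)\ge\eps\1$, where $\eps=0$ is allowed. Then
\begin{equation}\label{eq:tail}
\omega_k+R_k\le(1-\eps)R_{k-1}\qquad(k\ge1).
\end{equation}
Moreover, for all $K\ge0$, $x\in[0,1]^n$ and $\bp\in[0,1]^K$, with $u_k=p_k/p$,
\begin{equation}\label{eq:twosided}
-\sum_{k=1}^K\omega_k(1-u_k)_+\le\frac{G_K(x;\bp)-G_K(x;p^{[K]})}{F}\le\sum_{k=1}^K\omega_k(u_k-1)_+ .
\end{equation}
\end{lemma}
\begin{proof}
Since $G_{k-1}(\1;p^{[k-1]})\ge F$, we have $B_k'\ge G_{k-1}(\eps\1;p^{[k-1]})\ge\eps F+(1-\eps)B_{k-1}$. This is~\eqref{eq:tail}.

Suppose first that all $p_k$ lie on the same side of $p$, and put
\[
Q_k(x)=|G_k(x;p_1,\dots,p_k)-G_k(x;p^{[k]})|.
\]
By~\eqref{eq:DR}, $Q_k(x)\le Q_k(0)$. The function $g(s)=G_k(0;p^{[k-1]},s)$ is concave and nondecreasing, so
\[
|g(p_k)-g(p)|\le(g(p)-g(0))\,|u_k-1|=F\omega_k|u_k-1|.
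\]
Inserting $g(p_k)=G_{k-1}(f(0,p_k);p^{[k-1]})$ between the two terms of $Q_k(0)$ gives
\[
Q_k(x)\le Q_k(0)\le Q_{k-1}(f(0,p_k))+F\omega_k|u_k-1|.
\]
By induction, $Q_K(x)\le F\sum_{k\le K}\omega_k|u_k-1|$ for every $x$. For a general $\bp$, apply this bound to the sequences $\min\{p_k,p\}$ and $\max\{p_k,p\}$, and use the monotonicity of $G_K$.
\end{proof}

We will repeatedly use the identity
\begin{equation}\label{eq:phi}
\phi(ab)=\phi(a)+\phi(b)+(a-1)(b-1).
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\bp\in(0,1]^K$, $u_k=p_k/p$ and $w=G_K(x;\bp)/F$. Let $\sigma\in(0,1]$ satisfy one of the following:
\begin{enumerate}
\item[(a)] $f(0,0)\ge\sigma\1$ and $x\ge\sigma\1$;
\item[(b)] the setting is deterministic and $\sigma\xi(p)\le x\le\xi(p)/\sigma$.
\end{enumerate}
Then
\[
\phi(w)+J\le\sum_{k=1}^K\omega_k\phi(u_k)+R_K\,\phi(1/\sigma),
\]
where $J=2\omega_1\phi\big(\sqrt{u_1/w}\big)\ge0$ if $K\ge1$, and $J=0$ if $K=0$.
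\end{lemma}
\begin{proof}
The function $g(z)=G_K(z;p^{[K]})-B_K$ is nondecreasing and satisfies $g(\sigma z)\ge\sigma g(z)$. In case (a), both $g(x)$ and $F-B_K$ lie in $[\sigma g(\1),g(\1)]$, because $G_K(f(0,p);p^{[K]})=B_{K+1}\le F\le G_K(\1;p^{[K]})$. In case (b), we have $g(\xi(p))=F-B_K$, $x\ge\sigma\xi(p)$ and $\xi(p)\ge\sigma x$. In either case, $g(x)=u_0(F-B_K)$ for some $u_0\in[\sigma,1/\sigma]$. Note that $\phi(u_0)\le\phi(1/\sigma)$.

By~\eqref{eq:twosided} and the intermediate value theorem, there are numbers $\tilde u_k$ between $1$ and $u_k$ such that
\[
w=1+R_K(u_0-1)+\sum_{k=1}^K\omega_k(\tilde u_k-1).
\]
By~\eqref{eq:tail}, $R_K+\sum_{k\le K}\omega_k\le1$. Thus $w=\Exp U$, where $U$ equals $u_0$ with probability $R_K$, equals $\tilde u_k$ with probability $\omega_k$, and equals $1$ otherwise. Identity~\eqref{eq:phi} gives $\Exp\phi(U)=\phi(w)+\Exp\phi(U/w)$, which settles $K=0$. It also gives $\phi(u_k)\ge\phi(\tilde u_k)+\phi(u_k/\tilde u_k)$, since $\tilde u_k-1$ and $u_k/\tilde u_k-1$ have the same sign. For $K\ge1$ we obtain
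\[
\sum_{k=1}^K\omega_k\phi(u_k)+R_K\phi(u_0)\ge\phi(w)+\omega_1\big[\phi(\tilde u_1/w)+\phi(u_1/\tilde u_1)\big].
\]
We conclude with $\phi(a)+\phi(b)\ge2\phi(\sqrt{ab})$.
\end{proof}

The next lemma combines influencers whose weights are different.

\begin{lemma}\label{lem:sum}
Let $\mu\ge1$ and $\omega_{ik}\ge0$, with $\sum_{k\ge1}\mu^k\omega_{ik}\le1$ for each $i$. Let $d_i(t)\ge0$ and $D(t)=\sum_id_i(t)$. If real sequences $V$ and $b$ satisfy
\begin{equation}\label{eq:renewal}
V(t)\le\sum_i\sum_{k=1}^{t-1}\omega_{ik}d_i(t-k)+b(t)\qquad(t\ge1),
\end{equation}
then, for every $T\ge1$,
\[
\mu^TV(T)+\sum_{t=1}^{T-1}\mu^t\big(V(t)-D(t)\big)\le\sum_{t=1}^T\mu^tb(t).
\]
\end{lemma}
\begin{proof}
Multiply~\eqref{eq:renewal} by $\mu^t$ and sum over $t\le T$. On the right, $d_i(s)$ appears only for $s\le T-1$, with total coefficient at most $\mu^s$.
\end{proof}

\section{Proof of Theorem~\ref{th:noq}}\label{app:noq}
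\textit{Step 1: Balanced vectors.} Maximize $\sum_i\int_0^{\pi_i}\arctan\Lambda_i(p)\,dp$ over the simplex. The first-order conditions are~\eqref{eq:bal}, so balanced vectors exist. Suppose that $\pi'$ and $\pi^\star$ are balanced, with constants $N'<N^\star$. Wherever $\pi_i^\star>0$ we have $\Lambda_i(\pi_i')<\Lambda_i(\pi_i^\star)$, and so $\pi_i'>\pi_i^\star$. This is impossible for probability vectors. Hence $N^\star$ is unique.

By Proposition~\ref{prop:open}, condition~\eqref{eq:bal} allows a single value of $\pi_i^\star$, unless $\Lambda_i\equiv N^\star$ on an interval $[0,a_i]$ with $a_i>0$. In that case, it allows exactly the largest such interval. The set of balanced vectors is therefore convex. It is a single point if at most one influencer is exceptional, because the entries sum to one.

\textit{Step 2: An estimate around any balanced $\pi^\star$.} Let $S$ be the support of $\pi^\star$, let $x^\star=(\xi^{(i)}(\pi_i^\star))_i$, and put $a(t)=N(t)/N^\star$. Recall that
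\[
y_i(t)=G^{(i)}_{t-1}\big(x^{(i)}(1);\pi_i(t-1),\dots,\pi_i(1)\big).
\]

For $i\in S$, use the reference exposure $\pi_i^\star$ and set $y_i^\star=F_i(\pi_i^\star)=N^\star\pi_i^\star$. Define
\[
u_i=\pi_i/\pi_i^\star,\qquad w_i=y_i/y_i^\star=au_i,\qquad V_i=y_i^\star\phi(w_i),\qquad d_i=y_i^\star\phi(u_i).
\]
Let $\sigma_i>0$ be the largest number for which $x^{(i)}(1)$ satisfies Lemma~\ref{lem:entropy}(b). That lemma gives
\begin{equation}\label{eq:each}
V_i(t)+J_i(t)\le\sum_{k=1}^{t-1}\omega_{ik}d_i(t-k)+b_i(t),
\end{equation}
with $b_i(t)=y_i^\star R_{i,t-1}\phi(1/\sigma_i)$, $J_i(1)=0$, and $J_i(t)=2y_i^\star\omega_{i1}\phi\big(\sqrt{u_i(t-1)/w_i(t)}\big)$ for $t\ge2$.

For $i\notin S$, we have $H_i\le N^\star$, and hence $f^{(i)}(0,0)=0$. Omitting the index, \eqref{eq:twosided} gives, for every reference $p>0$,
\[
G_K(x;\bp)\le G_K(x;p^{[K]})+\sum_{k\le K}\Lambda(p)\,\omega_k(p)\,p_k .
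\]
By a diagonal argument, along some sequence $p\downarrow0$ each $\Lambda(p)\omega_k(p)$ has a limit $h_k\ge0$, and $\sum_kh_k\le H\le N^\star$. Thus
\[
G_K(x;\bp)\le G_K(x;0^{[K]})+\sum_{k\le K}h_kp_k .
\]
Let $\theta=\min_vf_v(0,1)$ and $s=\|x\|_\infty$, so that $\theta x\le f(0,s)$. Since $G_{K+1}(0;0^{[K+1]})=0$, the last bound also yields
\[
\theta\,G_K(x;0^{[K]})\le G_K(f(0,s);0^{[K]})=G_{K+1}(0;0^{[K]},s)\le h_{K+1}s .
\]
Therefore~\eqref{eq:each} holds for $i\notin S$ with
\[
V_i=y_i,\quad d_i=N^\star\pi_i,\quad J_i=0,\quad\omega_{ik}=\frac{h_k}{N^\star},\quad b_i(t)=\frac{h_t\|x^{(i)}(1)\|_\infty}{\theta}.
\]

For every $i$, in $S$ or not, we have $V_i-d_i=N^\star\pi_i^\star\phi(a)+N^\star(a-1)(\pi_i-\pi_i^\star)$; for $i\in S$ this is~\eqref{eq:phi}. Hence $V=\sum_iV_i$ satisfies $V-D=N^\star\phi(a)$. Lemma~\ref{lem:sum}, with $\mu=1$ and $b=\sum_i(b_i-J_i)$, gives
\begin{equation}\label{eq:diss}
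V(T)+N^\star\sum_{t=1}^{T-1}\phi(a(t))+\sum_{t=1}^T\sum_iJ_i(t)\le\mathcal B(x(1)):=\sum_{t\ge1}\sum_ib_i(t).
\end{equation}
The quantity $\mathcal B(x(1))$ is finite, and it tends to $0$ as $x(1)\to x^\star$.

\textit{Step 3: Convergence.} By convexity, we may choose $\pi^\star$ whose support $S$ contains the support of every balanced vector. By~\eqref{eq:diss}, $N(t)\to N^\star$, and $\liminf_t\pi_i(t)>0$ for $i\in S$.

We claim that $\pi_i(t-1)/\pi_i(t)\to1$ for $i\in S$. If $\omega_{i1}>0$, this follows from $J_i(t)\to0$ and $a(t)\to1$. If $\omega_{i1}=0$, then $f^{(i)}(0,\pi_i^\star)=f^{(i)}(0,0)$, so all $\omega_{ik}$ vanish. In that case~\eqref{eq:each} gives $w_i(t)\to1$, and the claim holds again.

Take $t_j\to\infty$ with $\pi(t_j)\to\bar\pi$. For $i\in S$, the claim and~\eqref{eq:track} give $x^{(i)}(t_j)\to\xi^{(i)}(\bar\pi_i)$, so $\Lambda_i(\bar\pi_i)=N^\star$. For $i\notin S$, we have $\Lambda_i(\bar\pi_i)\le H_i\le N^\star$. If moreover $\bar\pi_i>0$, let $\bar p=\limsup_t\pi_i(t)\ge\bar\pi_i$. For every $k$,
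\[
N^\star\bar p=\limsup_ty_i(t)\le G_k^{(i)}(\1;\bar p^{[k]}).
\]
Letting $k\to\infty$ gives $N^\star\le\Lambda_i(\bar p)\le\Lambda_i(\bar\pi_i)$. Thus $\bar\pi$ is balanced, and by the choice of $S$ it vanishes outside $S$. It follows that $x(t_j)\to(\xi^{(i)}(\bar\pi_i))_i$.

Finally, apply Step 2 around $\bar\pi$, with time $t_j$ in the role of time $1$. We get $\sup_{T\ge t_j}V(T)\le\mathcal B(x(t_j))\to0$. Hence $y(t)\to N^\star\bar\pi$, and~\eqref{eq:track} gives the convergence of the states. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Given a positive $y$, a positive $r\in\Rc$ is the maximizer in~\eqref{eq:rec} if and only if
\begin{equation}\label{eq:opt}
\sum_i\frac{y_i}{r_i}(r_i'-r_i)\le0\qquad\text{for all }r'\in\Rc .
\end{equation}
With $y_i=F_i(r_i)$, this is also the optimality condition for $\Psi$. Hence $(\xi^{(i)}(r_i^\star))_i$ is the unique equilibrium, and $(y^\star,r^\star)$ satisfies~\eqref{eq:opt}. The next lemma is a variant of the four-point property of~\cite{CT}.

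\begin{lemma}\label{lem:rec}
If $(y,r)$ satisfies~\eqref{eq:opt}, then $\sum_iy_i^\star\phi(r_i/r_i^\star)\le\sum_iy_i^\star\phi(y_i/y_i^\star)$.
\end{lemma}
\begin{proof}
Let $u_i=r_i/r_i^\star$ and $w_i=y_i/y_i^\star$. Add~\eqref{eq:opt} for $(y,r)$ with $r'=r^\star$ to~\eqref{eq:opt} for $(y^\star,r^\star)$ with $r'=r$. The result is $\sum_iy_i^\star(u_i-1)(w_i/u_i-1)\ge0$. Now use~\eqref{eq:phi} with $a=u_i$ and $b=w_i/u_i$.
\end{proof}

Put $d_i(t)=y_i^\star\phi(r_i(t)/r_i^\star)$ and
\[
V(t)=\sum_iy_i^\star\phi\Big(\frac{y_i(t)}{y_i^\star}\Big)=N^\star\Big[\KL\big(\pi^\star\|\pi(t)\big)+\phi\Big(\frac{N(t)}{N^\star}\Big)\Big].
\]
We have $y_i(t)=G_{t-1}^{(i)}(x^{(i)}(1);r_i(t-1),\dots,r_i(1))$ and $x^{(i)}(1)\ge\eps\1$. Apply Lemma~\ref{lem:entropy}(a) with reference $r_i^\star$ and $\sigma=\eps$. Since $R_k\le(1-\eps)^k$ and $\phi(1/\eps)\le1/\eps$, we obtain~\eqref{eq:renewal} with $b(t)=N^\star(1-\eps)^{t-1}/\eps$. Dividing~\eqref{eq:tail} by $(1-\eps)^k$ and telescoping gives
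\begin{equation}\label{eq:mu}
\sum_{k\ge1}(1-\eps)^{-k}\omega_{ik}\le1 .
\end{equation}
By Lemma~\ref{lem:rec}, $D\le V$. Lemma~\ref{lem:sum} with $\mu=(1-\eps)^{-1}$ now gives $V(T)\le N^\star T(1-\eps)^{T-1}/\eps$, which is~\eqref{eq:rate}. Since $D\le V$, we also have $r(t)\to r^\star$, and~\eqref{eq:track} gives the convergence of the states. \qed

\begin{proof}[Proof of Remark~\ref{rem:reach}]
Let $\ell$ iterations of $f(\cdot,1)$ map $0$ above $\theta\1$, with $\theta>0$. By Lemma~\ref{lem:DR}, $\ell$ iterations of $f(\cdot,p)$ map $0$ above $p\theta\1$. The proof of Lemma~\ref{lem:forget}, applied in blocks of $\ell$ steps, gives the bound $(1-p\theta)^{\lfloor k/\ell\rfloor}$ for $\bp=p^{[k]}$. Hence Proposition~\ref{prop:open}, \eqref{eq:track}, Lemma~\ref{lem:weights} and Lemma~\ref{lem:entropy}(b) remain valid, and $\omega_k\le R_{k-1}$ decays geometrically. Since $F\ge B_1'>0$, the maximizer $r^\star$ exists as before, and $\sum_k\omega_k\le\omega_1+R_1=1-B_1'/F<1$. Thus $\sum_k\mu^k\omega_{ik}\le1$ for some $\mu>1$ and all $i$. Repeat the proof above with Lemma~\ref{lem:entropy}(b), starting from a time at which all states are positive.
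\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
By~\eqref{eq:twosided}, $y_i'(t)\le y_i^\star+o(1)+(y_i^\star/r_i^\star)\sum_{k\le t}\omega_{ik}r_i'(t-k)$. Summing, and using $\sum_k\omega_{ik}\le1$ and~\eqref{eq:opt}, we get
\[
\sum_{t=1}^TN'(t)\le TN^\star+o(T)+\sum_{s=0}^{T-1}\sum_i\frac{y_i^\star}{r_i^\star}r_i'(s)\le2TN^\star+o(T).
\]
For sharpness, take $n=1$, $f^{(1)}\equiv1/2$, $f^{(2)}=\eps+p/2$ and proportional exposure. By~\eqref{eq:BE}, $(N^\star-1/2)^2=\eps N^\star$, so $N^\star\to1/2$ as $\eps\to0$. Giving all exposure to the second influencer earns $1+\eps$.
\end{proof}

\section{Proof of Theorem~\ref{th:stoch}}\label{app:stoch}
We need the following known inequality. Its use for submodular functions is due to Vondr\'ak~\cite{Vondrak}.

\begin{lemma}[\cite{BLM}]\label{lem:BLM}
Let $Z=g(X_1,\dots,X_n)\ge0$, with independent $X_v$. Suppose there are functions $g_v$, not depending on the $v$-th argument, such that $0\le g-g_v\le1$ and $\sum_v(g-g_v)\le g$. Then, for $\tau>0$,
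\[
\Prob(|Z-\Exp Z|\ge\tau)\le2\exp\Big(-\frac{\tau^2}{2\Exp Z+2\tau/3}\Big).
\]
\end{lemma}

Below, $C$ denotes constants that depend only on $\eps$, and $\delta'=\delta\log(2/\delta)$.

\textit{Step 1: Fluctuations of one influencer.} Omit the index $i$. Fix $t\ge1$, let $\mathbf r_s=(r(t-1),\dots,r(s))$, and put $\bar y(t)=G_{t-1}(x(1);\mathbf r_1)$. Since $\hat x(s)$ is binary, $G_{t-s}(\hat x(s);\mathbf r_s)=G_{t-s-1}(x(s+1);\mathbf r_{s+1})$ for $s<t$. Therefore
\[
\tfrac1n\1^\top\hat x(t)-\bar y(t)=\sum_{s=1}^t\big[G_{t-s}(\hat x(s);\mathbf r_s)-G_{t-s}(x(s);\mathbf r_s)\big].
\]
The exposures $\mathbf r_s$ depend on $\hat x(s)$, so these terms need not be centered. With $k=t-s$, we bound the $s$-th term in absolute value by
\[
Z_s=\sup_{\bp\in[0,1]^k}|G_k(\hat x(s);\bp)-G_k(x(s);\bp)| .
\]

Fix $\bp$, and let $g(z)=G_k(z;\bp)-G_k(0;\bp)$. By Lemma~\ref{lem:forget}, $0\le g\le(1-\eps)^k$. For binary $z$, let $g_v(z)$ be the value of $g$ after setting $z_v=0$. By~\eqref{eq:DR},
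\[
0\le g-g_v\le G_k(\mathbf e_v;0^{[k]})-G_k(0;0^{[k]})\le\delta .
\]
Switching on the nonzero entries of $z$ one at a time and using~\eqref{eq:DR} gives $\sum_v(g-g_v)\le g$. Also, $G_k$ is multilinear in the state, so $\Exp[g(\hat x(s))\mid x(s)]=g(x(s))$. Let $\eta^2=\delta(1-\eps)^k$. Apply Lemma~\ref{lem:BLM} to $g/\delta$, conditionally on $x(s)$, and note that deviations cannot exceed $(1-\eps)^k$. This gives
\[
\Prob\big(|g(\hat x(s))-g(x(s))|\ge\tau\big)\le2e^{-\tau^2/(3\eta^2)}\qquad(\tau>0).
\]

To take the supremum, let $\psi_j(p)$ be the value of $G_k(0;\cdot)$ when the $j$-th exposure is $p$ and the others are zero. This function is continuous and nondecreasing, with values in $[0,1]$. Hence there is a grid of at most $2/\eta$ points such that rounding down to the grid lowers $\psi_j$ by at most $\eta$. By~\eqref{eq:DR}, rounding down all $k$ exposures lowers $G_k(z;\bp)$ by an amount in $[0,k\eta]$, for every $z$ and $\bp$. Take a union bound over the $M\le(2/\eta)^k$ grid sequences and integrate the tail:
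\[
(\Exp Z_s^2)^{1/2}\le k\eta+\eta\sqrt{3(1+\log(2M))}\le C(k+1)(1-\eps)^{k/2}\sqrt{\delta'} .
\]
Sum over $s$. Since $y(t)$ differs from $\frac1n\1^\top\hat x(t)$ by at most $1/n\le\delta$, we obtain
\begin{equation}\label{eq:noise}
\Exp\big(y(t)-\bar y(t)\big)^2\le C\delta'\qquad\text{for all }t\ge1 .
\end{equation}

\textit{Step 2: Closing the loop.} Let $\mu=(1-\eps)^{-1/2}$, $w=y(t)/y^\star$ and $\bar w=\bar y(t)/y^\star$. Both $y^\star$ and $\bar y(t)$ lie in $[\eps,1]$. If $y(t)\ge\eps/2$, then $w$ and $\bar w$ lie in $[\eps/2,1/\eps]$, where $\sqrt\phi$ is Lipschitz. Hence $\phi(w)\le\mu\phi(\bar w)+C(y(t)-\bar y(t))^2$ on this event. Since $x(t)\ge\eps\1$, Chernoff's bound gives $\Prob(y(t)<\eps/2)\le e^{-n\eps/8}$. On that event, $1/n\le w\le1$ and $\phi(w)\le\log n$. Using $e^{-n\eps/8}\log n\le C/n$ and~\eqref{eq:noise}, we get
\[
\Exp\phi(w)\le\mu\,\Exp\phi(\bar w)+C\delta' .
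\]

Lemma~\ref{lem:entropy}(a) applies to $\bar w$ on every sample path. Let $V$ and $d_i$ now denote the expectations of the quantities in Appendix~\ref{app:main}. Lemma~\ref{lem:rec} gives $D\le V<\infty$. Inequality~\eqref{eq:renewal} holds with weights $\mu\omega_{ik}$ and $b(t)=CN^\star(\delta'+\mu^{-2t})$. By~\eqref{eq:mu}, $\sum_k\mu^{k+1}\omega_{ik}\le\sum_k\mu^{2k}\omega_{ik}\le1$. Lemma~\ref{lem:sum} yields
\[
V(T)\le\sum_{t=1}^T\mu^{t-T}b(t)\le CN^\star(\delta'+\mu^{-T}),
\]
which proves the first claim.

\textit{Step 3: The bound on $\delta$.} Let $\delta_k=\max_v[G_k(\mathbf e_v;0^{[k]})-G_k(0;0^{[k]})]$, so that $\delta_0=1/n$. By~\eqref{eq:DR}, the partial derivatives of the multilinear function $G_{k-1}(\cdot\,;0^{[k-1]})$ are at most $\delta_{k-1}$. Hence $\delta_k\le\Delta\delta_{k-1}$. Lemma~\ref{lem:forget} also gives $\delta_k\le e^{-\eps k}$. With $\theta=\eps/(\eps+\log\Delta)$, we conclude that $\delta_k\le(\Delta^k/n)^\theta e^{-\eps k(1-\theta)}=n^{-\theta}$. \qed

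\section{Proof of Theorem~\ref{th:cycle}}\label{app:cycle}
\textit{Step 1: The orbit.} Times are taken modulo $36$. Let $(\ell_1,\ell_2,\ell_3)=(1,2,4)$ and $T_i=\{12i,12i+\ell_i\}$. Let $T_{-i}$ be the union of the other two sets, and let $U_i=(T_{-i}+\ell_i)\cup(T_{-i}-\ell_i)$. Explicitly,
\begin{align*}
T_1&=\{12,13\},&U_1&=\{1,3,5,23,25,27,35\},\\
T_2&=\{24,26\},&U_2&=\{2,6,10,11,14,15,34\},\\
T_3&=\{0,4\},&U_3&=\{8,9,16,17,20,22,28,30\}.
\end{align*}
These six sets are disjoint. Let $\bar y_i(t)$ equal $0.01$ on $T_i$, $1$ on $T_{-i}$, $0.3$ on $U_i$, and $0.1$ elsewhere. The popularity $\bar\pi_i=\bar y_i/\sum_j\bar y_j$ equals $1/201$ on $T_i$, $100/201$ on $T_{-i}$, and $3/5$ on $U_i$. Outside $T_i\cup T_{-i}$, it satisfies $\bar\pi_i\ge2\bar y_i\ge1/5$.

\textit{Step 2: Concave rules that generate it.} For $z=(z_1,\dots,z_{36})$, with indices modulo $36$, and for $\tau\notin T_{-i}$, put
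\[
L_{i,\tau}(z)=\bar y_i(\tau)\Big[0.05+0.95\cdot\frac{201}2\big(z_{\tau-12i}+z_{\tau-12i-\ell_i}\big)\Big].
\]
The function $g_i=\min\{1,\min_{\tau\notin T_{-i}}L_{i,\tau}\}$ is concave, nondecreasing and positive on $[0,1]^{36}$. Evaluate it at $z_k=\bar\pi_i(t-k)$. The sum in parentheses becomes $\Sigma=\bar\pi_i(s)+\bar\pi_i(s+\ell_i)$, where $s=t-\tau+12i$.

If $\tau=t$, then $\Sigma=2/201$ and $L_{i,\tau}=\bar y_i(t)<1$. If $\tau\ne t$, then $s$ and $s+\ell_i$ are not both in $T_i$, so $\Sigma\ge1/5$. We claim that $L_{i,\tau}>\bar y_i(t)$ in this case. For $\tau\notin T_i$, we have $L_{i,\tau}\ge0.1\cdot0.95\cdot100.5/5>1$. For $\tau\in T_i$, we have $L_{i,\tau}>0.95\,\Sigma$ and $\Sigma=\bar\pi_i(t)+\bar\pi_i(t\pm\ell_i)$ for one choice of sign. There are three possibilities:
\begin{itemize}
\item if $t\in T_{-i}$, then $t\pm\ell_i\in U_i$ and $0.95\,\Sigma=0.95\,(100/201+3/5)>1$;
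\item if $t\in T_i$, then $0.95\,\Sigma\ge0.19>0.01$;
\item otherwise, $0.95\,\Sigma\ge1.9\,\bar y_i(t)$.
\end{itemize}
This proves the claim. At each time, exactly one affine piece of $g_i$ is therefore active, and its value is $\bar y_i(t)$. Hence $\bar y$ is a periodic solution of
\begin{equation}\label{eq:delay}
y_i(t)=g_i\big(\pi_i(t-1),\dots,\pi_i(t-36)\big),\qquad\pi_i=y_i\Big/\sum_jy_j,
\end{equation}
and this recursion is smooth near the solution.

\textit{Step 3: Stability.} Near the orbit, the active piece of $g_i$ depends only on past values of $\pi_i$ at times in $T_i$. At a time $t\in T_i$, the other two influencers have $y_j=1$, so $\pi_i(t)=L_{i,t}/(2+L_{i,t})$. Its derivative with respect to each of the two preceding values on $T_i$ is
\[
\frac{2}{2.01^2}\cdot0.01\cdot0.95\cdot100.5<0.48 .
\]
The two derivatives sum to less than one. In the linearized recursion, the perturbations of these values therefore decay geometrically, and so do all other perturbations. All Floquet multipliers lie in the open unit disk.

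\textit{Step 4: Realization on a network.} Take $n=35+M$ users and a small $\eta>0$. The first $35$ users form a chain, with $f_1^{(i)}=\eta+(1-\eta)p$ and $f_v^{(i)}=\eta+(1-\eta)x_{v-1}$ for $2\le v\le35$. The other $M$ users have $f_v^{(i)}=g_i(p,x_1,\dots,x_{35})$. All rules are continuous, concave, nondecreasing and positive at the origin.

After one step, the last $M$ users share a value $x_0^{(i)}$, and $\pi_i$ is proportional to $x_0^{(i)}+M^{-1}\sum_{v=1}^{35}x_v^{(i)}$. We obtain a map in $108$ variables that represents~\eqref{eq:delay} when $(\eta,M^{-1})=(0,0)$. Near the orbit, its formulas are smooth in the state and in these two parameters. By the implicit function theorem, a nearby asymptotically stable periodic orbit exists for small $\eta$ and large $M$. It lies in the unit cube, because the cube is closed, is invariant, and meets its basin. Along it, $\pi_i>1/2$ on $U_i$.

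Finally, compositions of concave nondecreasing maps are concave and nondecreasing. Only these properties of $G_k$ are used in Lemma~\ref{lem:forget} and Proposition~\ref{prop:open}. The argument following~\eqref{eq:opt} then shows that there is exactly one equilibrium. \qed

\end{document}
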